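# Stability bounds for the traveling salesman problem from k-best solutions that are optimal up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ shortest tours of an $n$-city instance of the symmetric Traveling Salesman Problem are known, and that their lengths span an interval of size $L_k$. For a set $X$ of edges whose lengths may change, Libura, van der Poort, Sierksma and van der Veen showed that the stability radius lies between $\min\{R^k,L_k/D\}$ and $R^k$. Here $R^k$ is read off from the $k$ tours and $D$ is an edge count. We replace $D$ by the value $U(X)$ of a linear program. The new bound is never weaker, and it can be stronger by a factor linear in $n$. It comes from a polynomially separable subset of the stability region that also contains the tolerance regions obtained from the $k$ tours.

On complete graphs the bound is optimal up to a constant factor. For every $X$, no valid denominator is smaller than $(1/4-o(1))U(X)$. For polynomially bounded $k$ and every polynomial-time constructible family of nonempty sets $X$, no polynomial algorithm can guarantee the denominator $U(X)/(4+\varepsilon)$ unless $\mathcal P=\mathcal{NP}$, even if it uses all edge lengths. When all lengths may change, the smallest valid denominator is exactly $2n-4$. In that case, for superpolynomial and subexponential $k$, the best approximation factor for the radius attainable in time polynomial in the input is $(1+o(1))\,n\log n/\log k$ under the Exponential Time Hypothesis.

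## 1. Introduction

The edge lengths in an instance of the Traveling Salesman Problem (TSP) are often estimates, and one would like to know how much error an optimal tour can withstand. The length vectors for which the tour stays optimal form its *stability region*. A *tolerance* measures the extent of this region along one coordinate. The *stability radius* for an edge set $X$ is the largest amount by which all lengths in $X$ may be changed independently.

The stability radius of the TSP goes back to Leontev [12]; see [19] for a survey. Van Hoesel and Wagelmans [21] showed that computing tolerances is as hard as solving the underlying 0/1 problem. Chakravarti and Wagelmans [3] computed the radius for polynomially solvable problems. Libura [13] bounded the tolerances of the TSP by means of relaxations, and studied the quality of solutions of general perturbed subset problems in [14]. Jäger and Turkensteen [11] extended tolerances to sets of elements. Friedlander [7] analyzed the radius over 0/1 polytopes under Gaussian noise and compared it with the gap between the two best solutions. In the related area of reoptimization, Böckenhauer, Hromkovič and Sprock [2] showed that known hardness results for variants of the TSP survive when several solutions are supplied.

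Our starting point is the paper of Libura, van der Poort, Sierksma and van der Veen [15]. They asked what can be learned about stability in polynomial time when $k$ shortest tours $H_1,\dots,H_k$ are given. Their Theorem 18 states that the radius $r(X)$ satisfies

$$\min\Big\{R^k(X),\ \frac{L_k}{|H_1\cap X|+\min\{n,|X|\}}\Big\}\le r(X)\le R^k(X).\tag{1}$$

Here $L_k$ is the difference in length between $H_k$ and $H_1$, and $R^k(X)$ is the radius that would result if the listed tours were the only ones. They also constructed a *tolerance region* from the list. They did not determine whether a polynomial algorithm can extract more.

We strengthen (1) and show that, in the worst case on complete graphs, only a constant factor remains to be gained. The results are as follows.

* In every graph, the list determines a polynomially separable subset of the stability region that contains both the tolerance region and the ball guaranteed by (1) (Theorems 8 and 9). It yields (1) with a denominator $U(X)$ that is never larger and can be smaller by a factor $(n+1)/4$.
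* In the complete graph, $U(X)$ is within a factor $4+o(1)$ of the smallest valid denominator, for every $X$. Approximating that smallest denominator arbitrarily well is $\mathcal{NP}$-hard. For the set $E$ of all edges it equals $2n-4$ (Theorem 10).
* For polynomially bounded $k$ and any polynomial-time constructible family of nonempty sets $X$ in complete graphs, it is $\mathcal{NP}$-hard to tell whether $r(X)$ is within a factor $4+\varepsilon$ of $L_k/U(X)$ or almost $n$ times larger (Theorem 11). This holds for metric instances. The factor is $1+\varepsilon$ for $X\subseteq H_1$ and for $X=E$, and it is $1$ for a single edge (Theorem 7).
* For $X=E$ we find the asymptotically best approximation factor for the radius. It is $n/\max\{2,\lceil c\rceil\}$ for $k=\lceil n^c\rceil$ with non-integer rational $c>0$, unless $\mathcal P=\mathcal{NP}$. It is $n\log n/\log k$ for superpolynomial and subexponential $k$, under the Exponential Time Hypothesis (Corollary 14).

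The separate treatment of listed and unlisted tours is taken from [15], and the use of a relaxation follows [13]. We also use a parity theorem of Thomason [20] and the diamond gadget of Papadimitriou and Steiglitz [16]. The main new step is a construction that, for any prescribed $X$, conceals behind the list a tour that differs from $H_1$ in a constant fraction of the largest possible number of edges of $X$.

## 2. Definitions and basic results

Let $G=(V,E)$ be a graph with $n\ge5$ vertices and rational lengths $d$. A *tour* is the edge set of a Hamiltonian cycle, and $L_d(H)$ is its length. For $k\ge2$, a *set of $k$-best tours* $\mathcal H(k)=\{H_1,\dots,H_k\}$ consists of distinct tours in order of nondecreasing length, such that no other tour is shorter than $H_k$. We call these tours *listed*, and they are part of the input of every algorithm. Put
$$g(H)=L_d(H)-L_d(H_1),\qquad L_k=g(H_k).$$
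We write $\otimes$ for symmetric difference and $\chi^S$ for the incidence vector of $S$, and we put $w(S)=\sum_{e\in S}w(e)$. A quotient with denominator zero is read as $\infty$.

For a rational weight vector $w\ge0$, let $r(w)$ be the supremum of all $\rho$ such that $H_1$ is optimal for $d+\Delta$ whenever $|\Delta(e)|\le\rho w(e)$ for all $e$. Put $\varphi_w(H)=w(H\otimes H_1)$. The least favorable perturbation is $+\rho w$ on $H_1$ and $-\rho w$ elsewhere. Hence, as in [15, Theorem 17],

$$r(w)=\min_H\frac{g(H)}{\varphi_w(H)}\ \le\ R^k(w):=\min_{H\in\mathcal H(k)}\frac{g(H)}{\varphi_w(H)}.\tag{2}$$

When $w=\chi^X$ we write $X$ in place of $w$. Thus $r(X)$ is the stability radius in the $l_\infty$-norm. The number $t(e):=r(\{e\})$ is the upper tolerance of $e$ if $e\in H_1$, and its lower tolerance otherwise.

**Example.** In $K_n$, give length $0$ to the edges of $H_1=(1,2,\dots,n)$, length $1$ to $\{2,4\}$ and $\{3,5\}$, and length $2$ to all other edges. Every other tour has at least two edges outside $H_1$. So we may take $H_2=(1,2,4,3,5,\dots,n)$, and $L_2=2$.

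We use the following theorem of Thomason [20]. *In a 4-regular multigraph with at least three vertices, the number of decompositions into two Hamiltonian cycles in which two given edges lie in the same cycle is even.* The first lemma is a direct consequence.

**Lemma 1.** *If $H_1$ is not optimal for a length vector $c$, then some shorter tour has at least two edges in common with $H_1$.*

**Proof.** Choose a shorter tour $H$ with $|H\cap H_1|$ maximal, and suppose that $|H\cap H_1|\le1$. Form the 4-regular multigraph consisting of a copy of $H_1$ and a copy of $H$. In the copy of $H_1$ choose two edges $e,f$, where $f\notin H$ and $e$ is the common edge if there is one. By Thomason's theorem there is a second decomposition $\{C,C'\}$ with $e,f\in C$.

As tours of $G$, both $C$ and $C'$ contain $H\cap H_1$ and lie in $H\cup H_1$. We have $C\ne H$ because $f\in C$. Since the decomposition is new and $e\in C$, we also have $C\ne H_1$, so $C'\ne H$. Hence both tours have more edges in common with $H_1$ than $H$ has. Their lengths add up to $L_c(H_1)+L_c(H)$, so one of them is shorter than $H_1$. This contradicts the choice of $H$. □

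Let $P$ be the set of all $x\in[0,1]^E$ satisfying
$$x(\delta(v))=2\ \ (v\in V),\qquad x(E[S])\le|S|-1\ \ (\emptyset\ne S\subsetneq V),\qquad x(H_1)\ge2.$$
Here $\delta(v)$ is the set of edges at $v$ and $E[S]$ is the set of edges inside $S$. This is the subtour polytope with one extra inequality, and it can be separated in polynomial time [8]. Extend $g$ and $\varphi_w$ by
$$g(x)=d\cdot x-L_d(H_1),\qquad \varphi_w(x)=\sum_{e\in H_1}w(e)(1-x_e)+\sum_{e\notin H_1}w(e)x_e,$$
and define
$$U(w)=\max_{x\in P}\varphi_w(x).$$
Let $\nu(w)$ be the maximum weight of a matching in $E\setminus H_1$.

**Lemma 2.** *We have $U(w)\le w(H_1)+2\nu(w)$. Moreover, $U(X)\le\min\{|X|,\,|H_1\cap X|+n-2\}$ and $U(E)\le2n-4$. If $s$ vertices cover all edges of $X$, then $U(X)\le4s$.*

**Proof.** For the first claim we argue as Wolsey [22] does. Let $x\in P$, and let $y$ be the restriction of $x/2$ to $E\setminus H_1$. Then $y(\delta(v))\le1$ for all $v$, and $y(E[S])\le(|S|-1)/2$ for all nonempty $S$. For $S=V$ this follows from $x(H_1)\ge2$. By Edmonds' theorem [6], these inequalities imply that $y$ is a convex combination of matchings. So $w\cdot y\le\nu(w)$.

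For the other claims, note that each edge of $X$ contributes at most $1$ to $\varphi_X(x)$, and that the edges at one vertex contribute at most $4$. Also $x(E\setminus H_1)=n-x(H_1)\le n-2$. □

The rest of this section constructs the instances used in the optimality proofs. Two tours of a complete graph are *adjacent* if they are the only optimal tours for some nonnegative integer length vector $c$, called a *certificate*.

**Lemma 3.** *For $q\ge4$, the tour $A=(1,\dots,q)$ is adjacent to the tour $B$ consisting of $\{1,2\}$, $\{q-1,q\}$ and all edges $\{i,i+2\}$. A certificate has value $0$ on the edges $\{i,i+1\}$, value $1$ on the edges $\{i,i+2\}$, value $q-2$ on $\{1,q\}$, and value $q-1$ elsewhere.*

**Proof.** Both tours have length $q-2$. Any tour other than $A$ that contains $\{1,q\}$ is longer, and so is any tour with an edge of length $q-1$. Every remaining tour contains $\{1,2\}$ and $\{1,3\}$. Suppose that it contains $\{i',i'+2\}$ for all $i'<i$, where $2\le i\le q-2$. These edges and $\{1,2\}$ form a path on $\{1,\dots,i+1\}$ with ends $i$ and $i+1$. To avoid a short cycle, the tour must contain $\{i,i+2\}$. By induction it equals $B$. □

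The next lemma concerns tours that share a perfect matching. Such pairs were used by Rispoli and Cosares [18] to bound the diameter of the TSP polytope.

**Lemma 4.** *Let $A$ be a tour of $K_q$, with $q\ge4$ even, and let $A'$ and $A''$ be its two perfect matchings. Let $M$ be a matching disjoint from $A$, with nonnegative weights $w$. In polynomial time one can find a perfect matching $N$ disjoint from $A$ such that $w(N\cap M)\ge w(M)/2$ and $B=A''\cup N$ is a tour adjacent to $A$, together with a certificate.*

**Proof.** The cycles of $A'\cup M$ are disjoint, and each contains at least two edges of $M$. In each cycle mark one pair of such edges. Do the same for $A''\cup M$. The marked pairs form two matchings on the ground set $M$, and the union of two matchings is bipartite. So $M$ can be 2-colored with every marked pair bichromatic. Let $N$ initially be the heavier color class. Then $A'\cup N$ and $A''\cup N$ are acyclic.

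Both graphs consist of paths whose ends are exactly the vertices not covered by $N$. While there are at least four such vertices, choose one of them, $v$. Join it in $N$ to an uncovered vertex that is not the other end of either of its two paths. The new edge is not in $A$, and both graphs stay acyclic. When two uncovered vertices remain, both graphs are Hamiltonian paths between them, and we add the edge joining them. Now $A'\cup N$ and $A''\cup N$ are tours.

Let $c$ be $0$ on $A''$, $1$ on $A'\cup N$, and $2$ elsewhere. Every tour has length at least $q/2$. Equality holds exactly when the tour consists of $A''$ and a perfect matching of the cycle $A'\cup N$. The only such matchings are $A'$ and $N$. □

The $i$-th *diamond* [16] consists of a path $i_1i_2\dots i_8$ and the edges $\{i_1,i_5\}$ and $\{i_4,i_8\}$. Suppose that it lies in a larger graph in which only $i_1,i_3,i_6,i_8$ have further edges, all leading out of the diamond. Every tour uses the four edges at $i_2$ and $i_7$. It also uses $\{i_4,i_5\}$, since otherwise it closes a cycle on the diamond. Two of the four ways of continuing from $i_4$ and $i_5$ close a 5-cycle. So the tour passes through the diamond either *straight*, as $i_1i_2\dots i_8$, or *crossed*, as $i_3i_2i_1i_5i_4i_8i_7i_6$.

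Call a digraph $\Gamma$ on $\{1,\dots,p\}$ *positive* if it has a Hamiltonian path from $1$ to $p$, and *negative* otherwise. Deciding this is $\mathcal{NP}$-complete. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $2^{o(p)}$; see [10] and [5, Chapter 14].

We now define an *expansion*. Its data are:

* adjacent tours $A,B$ on a vertex set $V_0$, with certificate $c$;
* a vertex $o$ whose neighbors are $a,h$ in $A$ and $b,h$ in $B$, where $a\ne b$;
* a digraph $\Gamma$ on $\{1,\dots,p\}$;
* a graph $F$ consisting of a path $y_1\dots y_z$ and further edges, called *chords*;
* numbers $0\le\lambda\le\Lambda$.

Replace $o$ by the set $I$ of the $8p+z$ vertices of $p$ diamonds and of $F$. Let $G'$ consist of the complete graph on $V_0\setminus\{o\}$, the diamonds, $F$, the edge $\{y_z,h\}$, and the edges
$$\{a,1_1\},\quad \{i_8,(i+1)_1\}\ \ (i<p),\quad \{p_8,y_1\},$$
$$\{b,1_3\},\quad \{i_6,i'_3\}\ \ ((i,i')\text{ an arc of }\Gamma),\quad \{p_6,y_1\}.$$

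Define $c'$ on the complete graph with the same vertices as follows. It equals $c$ inside $V_0\setminus\{o\}$. The edges $\{a,1_1\}$, $\{b,1_3\}$ and $\{y_z,h\}$ receive the $c$-lengths of $\{a,o\}$, $\{b,o\}$ and $\{o,h\}$, respectively. The other edges of $G'$ receive $0$, and the edges outside $G'$ receive $L_c(A)+1$.

Obtain $d$ from $\Lambda c'$ by adding $1$ on every chord of $F$ and $\lambda$ on $\{b,1_3\}$. Finally, add a common constant to all lengths to make $d$ metric; this does not affect differences of tour lengths. Let $H_1$ be obtained from $A$ by replacing $o$ with the straight diamonds followed by $y_1\dots y_z$.

**Lemma 5.** *Every tour of the expansion is of one of three kinds.*

1. *An* ordinary *tour arises from $H_1$ by replacing $y_1\dots y_z$ with a Hamiltonian $y_1$–$y_z$ path of $F$. Its value $g$ is the number of chords it uses.*
2. *A* hidden *tour has $g\ge\lambda$ and differs from $H_1$ in all edges of $A\otimes B$ not incident with $o$. Hidden tours exist if and only if $\Gamma$ is positive, and then one of them has $g=\lambda$.*
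3. *Every other tour has $g\ge\Lambda$.*

**Proof.** Consider a tour of $G'$. A straight diamond uses the only outside edges at $i_1$ and $i_8$, which forces its neighbors in the chain to be straight. So the diamonds are all straight or all crossed.

The tour uses at most one of $\{p_8,y_1\}$ and $\{p_6,y_1\}$, and at most one of $\{a,1_1\}$ and $\{b,1_3\}$. It therefore crosses the boundaries of $F$ and of $I$ exactly twice each. Thus it visits $I$ in a single path that ends with a Hamiltonian $y_1$–$y_z$ path of $F$. In the straight case it enters from $a$. In the crossed case it enters from $b$ and visits the diamonds in the order of a Hamiltonian path of $\Gamma$ from $1$ to $p$. Conversely, each such path of $\Gamma$ gives a crossed traversal of $I$.

Contracting $I$ to $o$ yields a tour on $V_0$ whose $c$-length equals the original $c'$-length. If this tour is $A$, the original tour is ordinary. If it is $B$, we call the original tour hidden. All remaining tours, including those that leave $G'$, have $c'$-length at least $L_c(A)+1$. The claims follow from the definition of $d$. □

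Consequently, if the $k$ shortest ordinary tours have $g\le\lambda$, they form a set of $k$-best tours, whatever $\Gamma$ is. We shall take $\lambda=L_k$. The resulting tie is inessential: for slightly larger $\lambda$ no set of $k$-best tours contains a hidden tour, and the estimates change only by the factor $\lambda/L_k$.

Put $\beta(w)=1$ if $w$ vanishes outside $H_1$ or $w=\chi^E$, and $\beta(w)=4$ otherwise.

**Lemma 6.** *Let $H_1$ be a tour of $K_n$, let $w\ne0$ be a nonnegative integer weight vector, and let $\Gamma$ have $p$ vertices. Let $k\ge2$ and $j=\lceil\log_2k\rceil$, and let $\theta\ge1$ be rational. Suppose that*
$$\eta:=(16p+8j+2+12j\theta)/n<1.$$
*In time polynomial in $n$, $k$ and the sizes of $w$ and $\theta$, one can construct a metric $d$, a set of $k$-best tours starting with $H_1$, and an integer $W\ge1$, such that $2\le L_k\le2j$ and the following hold.*

1. *$(1-\eta)U(w)/\beta(w)\le W\le U(w)$.*
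2. *$R^k(w)>2\theta/W$. If $w$ is supported on one edge, then $R^k(w)=\infty$.*
3. *If $\Gamma$ is positive, then $r(w)\le L_k/W$.*
4. *If $\Gamma$ is negative, then $r(w)\ge\min\{R^k(w),2^nL_k\}$.*

**Proof.** Choose $z\in\{4j,4j+1\}$ so that $n-\ell$ is odd, where $\ell=8p+z$. Note that $24\le2\ell<n$. Give $F$ the chords $\{y_{4i-3},y_{4i-1}\}$ and $\{y_{4i-2},y_{4i}\}$ for $1\le i\le j$. The ordinary tours then arise from $H_1$ by any subset of $j$ disjoint *swaps*. A swap interchanges $y_{4i-2}$ and $y_{4i-1}$, affects four edges, and costs $2$.

Orient $H_1$, and let $I$ be one of its $n$ intervals of $\ell$ consecutive vertices, labeled in the order used in the expansion. Contracting $I$ to $o$ gives a tour $A$ on an even number $q=n-\ell+1$ of vertices. Let $a$ precede and $h$ follow $o$. For each $I$ we choose a tour $B$ as described below. Let $W(I)$ be the weight of the edges of $A\otimes B$ not incident with $o$, and let $\sigma(I)$ be the total weight of the $4j$ edges affected by swaps. All averages are over the $n$ intervals.

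Suppose first that $\beta(w)=4$, and put $\mu=(w(H_1)+\nu(w))/2$. Fix a matching of weight $\nu(w)$ in $E\setminus H_1$, and let $M$ consist of its edges that avoid $I$. Obtain $B$ from Lemma 4 with $\{a,o\}\in A'$. Each edge of $H_1$ lies in $A'\setminus\{\{a,o\}\}$ for $(n-\ell-1)/2$ intervals. Each edge of the fixed matching lies in $M$ for at least $n-2\ell$ intervals. So $W(I)$ has average at least $(1-2\ell/n)\mu$.

A swap affects two edges of $H_1$ and two edges joining vertices at distance two on $H_1$. The edges of the latter kind form a 2-regular graph, which splits into three matchings. So $\sigma(I)$ has average at most $2j(w(H_1)+3\nu(w))/n\le12j\mu/n$.

Suppose next that $\beta(w)=1$. Put $\mu=w(H_1)$ if $w$ vanishes outside $H_1$, and $\mu=2n$ if $w=\chi^E$. Obtain $B$ from Lemma 3 with $o=1$, $h=2$ and $a=q$. Each of $A\setminus B$ and $B\setminus A$ has $n-\ell-2$ edges not incident with $o$. So $W(I)$ has average $(1-(\ell+2)/n)\mu$, and $\sigma(I)$ has average $2j\mu/n$.

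In both cases we can find an interval $I$ with
$$W(I)-\theta\sigma(I)\ge(1-\eta)\mu>0.$$
Fix it and put $W=W(I)$. Lemma 2 gives $U(w)\le\beta(w)\mu$. Replacing $o$ in $B$ by the path of $H_1$ through $I$ gives a tour in $P$ with $\varphi_w\ge W$. This proves assertion 1.

List the $k$ shortest of the $2^j$ ordinary tours, and expand with $\lambda=L_k$ and $\Lambda=2^nL_kw(E)$. Clearly $2\le L_k\le2j$. Every listed tour other than $H_1$ has $g\ge2$ and $\varphi_w\le\sigma(I)<W/\theta$. If $w$ is supported on one edge, then this edge avoids $I$ because $W>0$, and so $\sigma(I)=0$. This proves assertion 2. Assertion 3 follows from (2) and Lemma 5.

Since $k\ge j+1$, all tours with a single swap are listed. Both $g$ and $\varphi_w$ are additive over swaps, so every ordinary tour has $g/\varphi_w\ge R^k(w)$. If $\Gamma$ is negative, every other tour has $g/\varphi_w\ge\Lambda/w(E)=2^nL_k$. This proves assertion 4. □

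## 3. Changing the length of a single edge

By [15, Corollary 3], the list determines $t(e)$ if some listed tour differs from $H_1$ in $e$, and otherwise it gives $t(e)\ge L_k$. We first show that this cannot be improved in the worst case, wherever the edge is located. The result is in the spirit of the hardness theorems of [2, 21].

**Theorem 7.** *Let $k=k(n)\ge2$ be polynomially bounded and let $e=e_n$ be an edge of $K_n$, both computable in time polynomial in $n$. Given a metric on $K_n$ and a set of $k$-best tours with $H_1=(1,\dots,n)$ and $L_k>0$, it is $\mathcal{NP}$-hard to distinguish $t(e)=L_k$ from $t(e)\ge2^nL_k$.*

**Proof.** Apply Lemma 6 with $n=20p$, $w=\chi^{\{e\}}$ and $\theta=1$. For large $p$ we have $\eta<1$. No listed tour differs from $H_1$ in $e$, so $t(e)\ge L_k$. If $\Gamma$ is positive, then $t(e)\le L_k/W\le L_k$. If it is negative, then $t(e)\ge2^nL_k$. □

## 4. Changing the length of several edges

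We now allow simultaneous changes. We construct a subset of the stability region, derive from it the improved bound on the radius, and then determine how far that bound is from the best possible.

### 4.1. A subset of the stability region

Let $Q_k$ be the set of all perturbations $\Delta\in\mathbb R^E$ satisfying

$$\Delta\cdot(\chi^{H_1}-\chi^H)\le g(H)\qquad\text{for all }H\in\mathcal H(k),\tag{3}$$

$$\Delta\cdot(\chi^{H_1}-x)\le\max\{L_k,g(x)\}\qquad\text{for all }x\in P.\tag{4}$$

In terms of perturbations, the tolerance region $T_k(X)$ of [15] is the closed convex hull of one halfline for each $e\in X$. This halfline consists of the vectors supported on $e$ with $\Delta(e)\le\min\{t(e),L_k\}$ if $e\in H_1$, and with $\Delta(e)\ge-\min\{t(e),L_k\}$ otherwise.

**Theorem 8.** *In every graph, the following assertions hold.*

1. *$H_1$ is optimal for $d+\Delta$ whenever $\Delta\in Q_k$.*
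2. *$Q_k$ is closed and convex, and it can be separated in polynomial time.*
3. *$T_k(X)\subseteq Q_k$ for every nonempty $X\subseteq E$.*

**Proof.** (1) Otherwise Lemma 1 gives a tour $H$ with $\chi^H\in P$ and $\Delta\cdot(\chi^{H_1}-\chi^H)>g(H)$. If $H$ is listed, this violates (3). If it is not, then $g(H)\ge L_k$, and it violates (4).

(2) The set $Q_k$ is an intersection of closed halfspaces. The inequalities (3) are checked directly. To check (4), maximize $\Delta\cdot(\chi^{H_1}-x)-s$ subject to $x\in P$, $s\ge L_k$ and $s\ge g(x)$. This linear program is solvable in polynomial time [8]. Its value is positive exactly when (4) fails, and an optimal $x$ then gives a violated inequality.

(3) A point on one of the halflines keeps $H_1$ optimal, so it satisfies (3). For such a point the left-hand side of (4) is at most $L_k$. The inclusion follows because $Q_k$ is closed and convex. □

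### 4.2. Stability balls

Define
$$b_k(w)=\min\Big\{R^k(w),\ \inf_{x\in P}\frac{\max\{L_k,g(x)\}}{\varphi_w(x)}\Big\}.$$
The next theorem is our strengthening of (1).

**Theorem 9.** *In every graph and for every $w\ge0$,*
$$\min\Big\{R^k(w),\frac{L_k}{U(w)}\Big\}\le b_k(w)\le r(w)\le R^k(w).$$
*Both lower bounds are computable in polynomial time. For $w=\chi^X$, both are at least the lower bound in (1).*

**Proof.** The first inequality is immediate, and the last is (2). If $|\Delta(e)|\le\rho w(e)$ for all $e$, then $\Delta\cdot(\chi^{H_1}-x)\le\rho\varphi_w(x)$ for all $x\in[0,1]^E$. For finite $\rho\le b_k(w)$ it follows that $\Delta\in Q_k$. Theorem 8 now gives $b_k(w)\le r(w)$. The comparison with (1) follows from Lemma 2.

The number $U(w)$ is the value of a linear program over $P$. For the infimum we substitute $\tau=1/\varphi_w(x)$ and $y=\tau x$, as in [4]. The problem becomes that of minimizing $s$ subject to
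$$\tau\ge0,\qquad y\in\tau P,\qquad s\ge\tau L_k,\qquad s\ge d\cdot y-\tau L_d(H_1),$$
$$\sum_{e\in H_1}w(e)(\tau-y_e)+\sum_{e\notin H_1}w(e)y_e=1.$$
Here $\tau=0$ is infeasible, since it forces $y=0$. This is again a polynomially separable linear program. □

**Example (continued).** Let $X=\delta(1)$, so that all distances from one city are uncertain. Then $R^2(X)=\infty$. The lower bound in (1) is $2/(n+1)$. By [15, Corollary 14], the largest ball in $T_2(X)$ centered at zero has radius $2/(n-1)$. Since $U(X)\le4$, Theorem 9 gives $r(X)\ge1/2$.

For $X=E$, the lower bound in (1) is $1/n$. On $P$ we have $g(x)\ge\varphi_E(x)/2$, and $R^2(E)=1/2$. Hence $b_2(E)=r(E)=1/2$.

Now fix a tour $H_1$ of $K_n$ and a weight vector $w\ne0$. Call $D>0$ *valid* if $r(w)\ge\min\{R^k(w),L_k/D\}$ for all $d$, all $k\ge2$, and all sets of $k$-best tours starting with $H_1$. Let $D^*(w)$ be the infimum of the valid numbers.

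**Theorem 10.** *In the complete graph, the following assertions hold.*

1. *$\frac14(1-38/n)\,U(w)\le D^*(w)\le U(w)$ for every $w\ne0$. The factor $\frac14$ can be omitted if $w$ vanishes outside $H_1$.*
2. *$D^*(E)=2n-4$.*
3. *For some $\varepsilon_0>0$ it is $\mathcal{NP}$-hard, given $H_1$ and $X$, to estimate $D^*(X)$ within a factor $1+\varepsilon_0$.*

**Proof.** (1) The upper bound is Theorem 9. For the lower bound we may assume that $n>38$ and, by scaling, that $w$ is integral. Apply Lemma 6 with $k=2$, $\theta=1$, and the positive digraph with one vertex. Then $\eta=38/n$, $L_2=2$, and $r(w)\le2/W<R^2(w)$. So every valid $D$ is at least $W$.

(2) By Lemma 2, $D^*(E)\le2n-4$. For the converse, take the certificate of Lemma 3 with $q=n$, and lower the length of $\{1,n\}$ to $n-4$. Let $H_1=A$. A different tour containing $\{1,n\}$ has at least two edges outside $A$, so it has $g\ge2$. A tour avoiding $\{1,n\}$ has length at least $n-2$, so it also has $g\ge2$. We may therefore take $H_2=(1,3,2,4,\dots,n)$, which gives $L_2=2$ and $R^2(E)=1/2$. Since $g(B)=2$, we have $r(E)\le2/(2n-4)<1/2$. So every valid $D$ is at least $2n-4$.

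(3) Let $X$ be the nonempty edge set of a graph on vertices $v_1,\dots,v_p$. Let $f$ be the largest number of edges of $X$ that form vertex-disjoint paths. Add diamonds $D_0,\dots,D_p$ and vertices $y_1,\dots,y_4$. With straight diamonds, put
$$H_1=(y_4,D_0,v_1,D_1,\dots,v_p,D_p,y_1,y_2,y_3).$$
We claim that $D^*(X)=f$. We have $X\cap H_1=\emptyset$, and every tour meets $X$ in vertex-disjoint paths. So $f$ is valid by (2).

Conversely, let $\pi$ be an ordering of $v_1,\dots,v_p$ in which $f$ consecutive pairs belong to $X$. Put
$$B=(y_4,D_0,\dots,D_p,\pi,y_1,y_2,y_3),$$
where each diamond is crossed from $i_3$ to $i_6$. Let $G'$ consist of $H_1\cup B$, $\{y_1,y_3\}$ and $\{y_2,y_4\}$. Give length $1$ to the last two edges. Give length $2$ to $\{y_4,0_3\}$ and to all edges outside $G'$, and length $0$ to the rest.

A tour of length less than $2$ lies in $G'$ and avoids $\{y_4,0_3\}$, so it passes straight through $D_0$. A crossed $D_{i+1}$ needs the edge $\{i_6,(i+1)_3\}$, so by induction all diamonds are straight. The tour is then $H_1$, or the tour $H_2$ obtained by interchanging $y_2$ and $y_3$. But $H_2$ has length $2$. Thus $\{H_1,H_2\}$ is a set of 2-best tours with $L_2=2$ and $R^2(X)=\infty$. Since $g(B)=2$, we have $r(X)\le2/f$. This proves the claim.

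The TSP on $v_1,\dots,v_p$ with length $1$ on $X$ and length $2$ elsewhere has optimal value $2p-f$ or $2p-f-1$. This value is at least $p$, and $f\le p$. Estimating it within some fixed factor greater than $1$ is $\mathcal{NP}$-hard [1, 17], so the same holds for $f$. □

Theorem 10 concerns denominators that do not depend on $d$. The next theorem extends the limitation to all polynomial algorithms.

**Theorem 11.** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. Let $k=k(n)\ge2$ be polynomially bounded, and let $w=w_n\ne0$ be a nonnegative integer weight vector on $K_n$, both computable in time polynomial in $n$. Given a metric on $K_n$ and a set of $k$-best tours with $H_1=(1,\dots,n)$ and $L_k>0$, it is $\mathcal{NP}$-hard to distinguish between*

$$\text{(i)}\quad r(w)\le(\beta(w)+\varepsilon)\frac{L_k}{U(w)}$$

*and*

$$\text{(ii)}\quad r(w)\ge\min\{R^k(w),2^nL_k\}\ge\frac{\gamma n}{\lceil\log_2k\rceil^2}\cdot\frac{L_k}{U(w)}.$$

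**Proof.** Choose a rational $\gamma\in(0,1/38)$ with $4/(1-38\gamma)\le4+\varepsilon$. Then also $1/(1-38\gamma)\le1+\varepsilon$. Given $\Gamma$, put $n=\lceil p/\gamma\rceil$. For large $p$ we have $j=\lceil\log_2k\rceil\le\gamma n$. Apply Lemma 6 with $\theta=\gamma n/j$, so that $\eta\le38\gamma$.

If $\Gamma$ is positive, assertions 1 and 3 of the lemma give (i). If it is negative, assertion 4 gives the first inequality in (ii). Using $L_k\le2j$ and $W\le U(w)$, we obtain
$$R^k(w)>\frac{2\gamma n}{jW}\ge\frac{\gamma n}{j^2}\cdot\frac{L_k}{U(w)}.$$
The right-hand side is also at most $2^nL_k$, because $U(w)\ge W\ge1$. □

In case (ii) we have $r(w)=R^k(w)$ whenever $R^k(w)$ is finite, since then $R^k(w)\le L_k$. So it is hard to tell whether the radius is near the lower bound of Theorem 9 or at its upper bound.

In particular, let $C>4$ be fixed. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm can always return a lower bound on $r(w)$ that is at least $\min\{R^k(w),CL_k/U(w)\}$. This holds for each family $w_n$ separately. When $\beta(w_n)=1$ for all $n$, it holds for every $C>1$.

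### 4.3. Changing the length of all edges

For $X=E$, the quotient of the upper and lower bounds can be estimated in terms of $n$ and $k$ alone.

**Theorem 12.** *Let $\kappa=\max\{2,\lceil\log k/\log(2n)\rceil\}$. In every graph,*
$$b_k(E)\le r(E)\le R^k(E)\le\frac{n-2}{\kappa}\,b_k(E).$$

**Proof.** Let $s\ge2$ be the largest number of edges outside $H_1$ in a listed tour. Every listed tour arises by deleting $s$ edges of $H_1$ and reconnecting the resulting paths. Hence
$$k\le\binom ns2^{s-1}(s-1)!\le(2n)^s,$$
and so $s\ge\kappa$. It follows that $R^k(E)\le L_k/(2\kappa)$, and therefore $L_k/U(E)\ge\kappa R^k(E)/(n-2)$. Also $\kappa\le n-2$, because $k\le(n-1)!\le(2n)^{n-2}$. The result follows from Theorem 9. □

The same count shows that the bounds in (1) are within a factor $n/\kappa$ of each other when $X=E$. The next theorem gives the matching hardness result.

**Theorem 13.** *Let $k=k(n)\ge2$ be computable in time polynomial in $n$ and $k$, with $\log k=o(n)$. Fix a rational $\varepsilon\in(0,1)$, and put*
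$$\kappa_\varepsilon=\max\{2,\lceil(1+\varepsilon)\log k/\log n\rceil\}.$$
*Suppose that an algorithm receives a metric on $K_n$ and a set of $k$-best tours, runs in time polynomial in its input, and for large $n$ returns a number between $r(E)$ and $(1-\varepsilon)(n/\kappa_\varepsilon)\,r(E)$. Then ETH fails. If $k$ is polynomially bounded, then $\mathcal P=\mathcal{NP}$.*

**Proof.** Given $\Gamma$ with $p$ large, put $n=\lceil20p/\varepsilon\rceil$, $z=p$, $\ell=9p$ and $s=\kappa_\varepsilon$. For large $p$ we have $s\le z/4$ and $z/4\ge n^{1/(1+\varepsilon)}$, so that $(z/4)^s\ge k$. Expand the pair of Lemma 3 with $q=n-\ell+1$ and $o=1$, taking for $F$ the complete graph on $z$ vertices.

We first count ordinary tours with exactly $s$ chords. There are $\binom{z-s}{s}\ge(z-2s)^s/s!$ ways to delete $s$ pairwise disjoint edges from $y_1\dots y_z$. What remains is a first piece, a last piece, and $s-1$ inner pieces with at least two vertices each. Starting with the first piece, append the inner pieces one at a time and then the last piece, without restoring a deleted edge.

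When $i\ge2$ inner pieces are left, at least $2i-1$ choices of piece and direction are allowed. The final inner piece can always be placed. If it originally preceded the last piece, we traverse it backwards. Otherwise only its entry is restricted, and at most one direction is forbidden. So each set of deleted edges gives at least $(s-1)!$ tours, and different sets give different tours. The total is at least
$$(z-2s)^s/s\ge(z/4)^s\ge k.$$

The $k$ shortest ordinary tours therefore have $L_k\le s$. They can be listed in time $(2n)^sn^{O(1)}$, which is polynomial in $n$ and $k$. Take $\lambda=L_k$ and $\Lambda=n$.

Every ordinary tour other than $H_1$ has $g/\varphi_E=1/2$, and every tour of the third kind has $g/\varphi_E\ge n/(2n)$. So $r(E)=1/2$ if $\Gamma$ is negative. If $\Gamma$ is positive, a hidden tour gives
$$r(E)\le\frac{s}{2(n-\ell-2)}<\frac{s}{2(1-\varepsilon)n}.$$
The output is thus less than $1/2$ exactly when $\Gamma$ is positive. The total time is polynomial in $n$ and $k$. It is therefore $2^{o(p)}$, and it is polynomial in $p$ if $k$ is polynomially bounded. □

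**Corollary 14.** *Consider algorithms that estimate $r(E)$ from $d$ and a set of $k$-best tours, in time polynomial in this input.*

1. *Let $k=\lceil n^c\rceil$, where $c>0$ is a fixed non-integer rational. Unless $\mathcal P=\mathcal{NP}$, the best attainable approximation factor is $(1+o(1))\,n/\max\{2,\lceil c\rceil\}$.*
2. *Let $k$ be computable as in Theorem 13, with $\log k/\log n\to\infty$ and $\log k=o(n)$. Under ETH, the best attainable factor is $(1+o(1))\,n\log n/\log k$.*
3. *If $k\ge2^{cn}$ for a fixed $c>0$, then $r(E)$ can be computed exactly.*

**Proof.** In the first case, $\kappa=\kappa_\varepsilon=\max\{2,\lceil c\rceil\}$ for small $\varepsilon$ and large $n$. In the second case, $\kappa\sim\log k/\log n$ and $\kappa_\varepsilon\sim(1+\varepsilon)\log k/\log n$. Both assertions follow from Theorems 12 and 13.

In the third case, add to the dynamic program of Held and Karp [9] a counter for the edges outside $H_1$. In time $2^n$ times a polynomial, it finds a shortest tour for each value of the counter. Formula (2) then gives $r(E)$. □

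## 5. Summary and conclusions

We have strengthened the lower bound of [15] on the stability radius, by a factor that can be linear in the number of cities. The new bound and the earlier tolerance regions both come from one polynomially separable subset of the stability region. On complete graphs, the new denominator is optimal within a factor $4+o(1)$ for every edge set. For polynomially many listed tours and efficiently constructible edge sets, no polynomial algorithm guarantees more than a further factor $4+\varepsilon$ unless $\mathcal P=\mathcal{NP}$. When all lengths may change, we have determined the exact denominator and, in the ranges of Corollary 14, the asymptotic approximation threshold.

These optimality statements concern the worst case. As the example shows, $b_k$ can be much larger than $L_k/U$ on particular instances, and we have not studied its behavior numerically. We do not know whether the constant $4$ is the true one, although Theorem 10 shows that some constant loss in computing the best denominator is unavoidable unless $\mathcal P=\mathcal{NP}$. We also leave open whether the hardness results hold for Euclidean instances in the plane.
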